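\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hh}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sg}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

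\begin{document}

\title{A Square-Root Law for Exact Graph Filtering\\ over the Air in Dense Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph neural network (GNN) running on wireless nodes needs a different weighted sum at every node, although each node radiates a single signal that reaches its neighbors through different fades. This paper determines the order of the number of time slots required in dense networks of $n$ single-antenna nodes. We assume one real symbol per node and slot, continuous fading that is independent across slots, and causal global channel state information. We ask for implementations that are exact in the absence of noise. Without relaying, one graph shift needs a number of slots at least proportional to the mean degree. On complete and dense random graphs, we show that two-hop relaying implements every linear operator in $O(\sqrt n)$ slots. Our main result is a matching converse. It holds for each fixed operator whose off-diagonal rank is proportional to $n$, and for all protocols with locally Lipschitz processing and any number of hops. Consequently, on dense stochastic block models, with high probability, every nonconstant graph filter of order at most $cn/\log n$ has latency $\Theta(\sqrt n)$. So does every GNN of fixed size with a smooth nonlinearity that fixes zero and a nonconstant filter as its linearization. On planar geometric graphs with evenly spread nodes and mean degree $d$, a graph shift has latency $\Theta(\sqrt d)$ for almost all edge weights.
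\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) alternate graph filters with pointwise nonlinearities \cite{gama}. A filter is assembled from graph shifts, in which every node forms a weighted sum of its neighbors' values. A wireless channel also forms weighted sums, a fact exploited by over-the-air computation (AirComp) \cite{nazer}. This suggests that a whole network could perform a shift in one transmission.

Gao and G\"und\"uz developed this idea into graph neural networks over the air (AirGNNs) \cite{gao}. They bounded the deviation caused by fading and noise, and trained the network to tolerate it. When channel state information (CSI) is available, they remove the fading by truncated channel inversion. That step gives every link its own transmit gain. A node with one antenna, however, has one gain for all its links, and inverting the channel to one neighbor does not invert it to the others. This leaves a basic question: \emph{given CSI, how many transmissions does it take to obtain the output of the ideal filter or GNN?}

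Existing designs for several simultaneous AirComp receivers spend either slots or antennas. The work in \cite{xing} schedules non-interfering stars, and \cite{chen} optimizes precoders and decoders over several slots. The one-slot scheme of \cite{lin} gives each of $n$ nodes at least $n-1$ antennas. For two transmitters and two receivers, \cite{dong} characterizes the degrees of freedom. In these designs a node transmits only its own data. Relays are used in \cite{girici} to realize a fully connected layer between one multi-antenna transmitter and one multi-antenna receiver.

Relaying can also cancel interference. Rankov and Wittneben showed that $s(s-1)+1$ amplify-and-forward relays orthogonalize $s$ source--destination pairs \cite{rankov}. Their square-root relation is not a barrier when each source has many symbols to send. Aligned network diagonalization serves $n$ pairs with $n$ relays at full degrees of freedom, using blocks of length exponential in $n^2$ \cite{shomorony}. Converses for linear relaying are known for small layered networks, such as two pairs and two hops \cite{issa}. We know of no earlier bound that grows with $n$ for the latency of a given operator in a dense network where nodes may relay and interact freely. Cut-set bounds give none, because a balanced cut has rank of order $n$ in each slot.

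This paper shows that the latency of exact implementation obeys a square-root law. Throughout, the fading is continuous and independent across slots, and CSI is global and causal. The contributions are the following.

\begin{enumerate}[(i)]
\item \emph{Relayed AirGNNs (Section \ref{sec:relay}).} If every two nodes have $\Omega(n)$ common neighbors, then $O(\sqrt n)$ slots implement any linear operator, and hence a filter of any order. On the complete graph with i.i.d.\ sub-Gaussian fading, the scheme has a noise sensitivity that does not grow with $n$.

\item \emph{Converse for a fixed operator (Section \ref{sec:converse}).} On the complete graph, every protocol with locally Lipschitz processing needs at least $r/(10\sqrt n)-1$ slots to implement an operator of off-diagonal rank $r$. The bound extends to all uniformly dense graphs and to nonlinear target maps. This is the main result.

\item \emph{Filters and GNNs (Section \ref{sec:law}).} On dense random graphs, including the stochastic block model used in \cite{gao}, the two bounds match in order. They do so simultaneously for all nonconstant filters of order up to $cn/\log n$, and for smooth GNNs of fixed size with a nonconstant linearization.

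\item \emph{Geometric networks (Section \ref{sec:geo}).} With evenly spread nodes in the plane and mean degree $d$, any shift takes $O(\sqrt d)$ slots, and almost every weighted shift needs $\Omega(\sqrt d)$. For random $\pm1$ weights, linear protocols with fewer than $c\sqrt{d/\log d}$ slots incur a constant relative error with high probability.
\end{enumerate}

Section \ref{sec:conclusion} concludes and lists what remains open. The results are analytical, and the proofs are in the appendices.

\section{Graph Filters over a Broadcast Channel}\label{sec:model}

Let $\G$ be an undirected simple graph with nodes $1,\dots,n$, edge set $\Ed$, adjacency matrix $\A$ and mean degree $d=2|\Ed|/n$. Node $i$ holds the entry $x_i$ of a graph signal $\x\in\R^n$. A graph filter of order $K$ is $f(\A)$, where $f$ is a real polynomial of degree $K$. A GNN with $L$ layers and nonlinearity $\sigma$ computes
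\begin{equation}\label{eq:gnn}
\x_\ell^{a}=\sigma\Big(\sum_{b} f_\ell^{ab}(\A)\,\x_{\ell-1}^{b}\Big),\qquad \ell=1,\dots,L,
\end{equation}
with at most $F$ features per layer, one input feature and one output feature. We write $[\M]_i$ for row $i$ of a matrix, $\M[I,J]$ for a submatrix, and $\row\M$ for the row space.

\smallskip
\noindent\textbf{Communication channel.} In slot $t$, each node $j$ sends one real number $u_j^t$, and node $i$ observes
\begin{equation}\label{eq:channel}
y_i^t=\sum_{j} h_{ij}^t u_j^t+n_i^t .
\end{equation}
Here $n_i^t$ is noise, and the matrix $\Hh_t=(h_{ij}^t)$ vanishes off the edges of $\G$. An edge carries two \emph{free coefficients} in each slot, or one if the channel is reciprocal, i.e., $h_{ij}^t=h_{ji}^t$. All results hold in both cases.

\begin{assumption}\label{as:fading}
The matrices $\Hh_1,\Hh_2,\dots$ are independent, and the free coefficients of each have a joint density.
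\end{assumption}

This assumption is in force throughout. It covers the Rayleigh model of \cite{gao} and allows arbitrary path losses on the edges.

\begin{definition}[Protocol and latency]\label{def:protocol}
A $T$-slot protocol consists of Borel maps
\begin{align*}
u_i^t&=\varphi_i^t(x_i,y_i^1,\dots,y_i^{t-1};\Hh_1,\dots,\Hh_t),\\
z_i&=\varphi_i^{T+1}(x_i,y_i^1,\dots,y_i^{T};\Hh_1,\dots,\Hh_T)
\end{align*}
that are locally Lipschitz in the signal arguments for every fixed channel. It is \emph{linear} if they are linear in those arguments. It is \emph{single-hop} if no $u_i^t$ depends on a received signal. It \emph{implements} a map $\Phi$ if, with the noise set to zero, almost surely $\z=\Phi(\x)$ for all $\x$. The \emph{latency} $T^*(\Phi)$ is the least such $T$. A matrix is identified with its linear map.
\end{definition}

Nodes may thus be full duplex, keep everything they hear, relay over any number of hops, and apply neural networks whose weights depend on all channels so far. Each scalar transmission counts as a slot. Some regularity has to be imposed, since otherwise one noiseless real number could carry many.

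Our benchmark is the single-hop class. It contains every combination of scheduling, power control and multi-slot precoding of a node's own value.

\begin{proposition}\label{prop:single}
If $\Sg$ is nonzero on every edge, then a single-hop protocol that implements $\Sg$ has $T\ge d/4$.
\end{proposition}
\begin{proof} See Appendix \ref{app:single}. \end{proof}

The cost of link-by-link channel inversion is therefore at least proportional to the degree unless nodes relay.

\section{Relayed AirGNNs}\label{sec:relay}

\subsection{Collection and Delivery}

Partition the nodes into $\lceil n/s\rceil$ groups of size at most $s$. The protocol has two phases.

\smallskip
\noindent\textbf{Collection.} Each group $J$ receives one slot, in which its members send their values together. Let $h_{kj}$ be the coefficients of that slot. In the absence of noise, each node $k\notin J$ stores $y_k^J=\sum_{j\in J}h_{kj}x_j$.

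\smallskip
\noindent\textbf{Delivery.} Each group $I$ receives one slot, with coefficients $h'_{ik}$, in which its members listen. Node $k$ sends $\sum_J w_k^{IJ}y_k^J$. The weights vanish for $k\in I\cup J$ and solve
\begin{equation}\label{eq:weights}
\sum_{k\notin I\cup J} h'_{ik}\,w_k^{IJ}\,h_{kj}=M_{ij},\qquad i\in I,\ j\in J .
\end{equation}
Every $i\in I$ then receives $[\M\x]_i$. The weights depend only on past and current channels, and no node sends and listens at once.

A single system \eqref{eq:weights} is the relay zero-forcing of \cite{rankov}, with a prescribed right-hand side. The saving comes from reuse. Each collection slot serves all destination groups, and each delivery slot carries all source groups.

\begin{theorem}\label{thm:upper}
Suppose that every two nodes, not necessarily distinct, have at least $\nu\ge3$ common neighbors, and let $s=\lfloor\sqrt{\nu+1}\rfloor-1$. Then every linear map from $F$ to $F'$ features per node is implemented by a linear protocol with $(F+F')\lceil n/s\rceil$ slots.
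\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

Theorem \ref{thm:upper} gives $(2+o(1))\sqrt n$ slots for any $n\times n$ matrix on the complete graph. The count does not involve the filter order, and a bank of $F^2$ filters costs only $F$ times as much as one shift.

\subsection{Noise and Power}

Zero-forcing can amplify noise. With groups smaller by a constant factor, the amplification stays bounded.

\begin{theorem}\label{thm:noise}
Let $\G$ be complete, and let the free coefficients be i.i.d.\ with a fixed sub-Gaussian density. Let the rows of $\M$ have norm at most one and let $\E[\x\x^\top]=\mathbf I$. Let the noises be independent of each other, of $\x$ and of the fading, with mean zero and variance $\varepsilon^2\le P$. There is a linear protocol with at most $C\sqrt n$ slots such that, with probability $1-o(1)$ over the fading, the expected total power of all nodes is at most $P$ in every slot and
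\begin{equation}
\frac1n\,\E\|\z-\M\x\|_2^2\le C\,\frac{\varepsilon^2}{P}.
\end{equation}
Expectations are over $\x$ and the noise, and $C$ depends only on the fading density.
\end{theorem}
\begin{proof} See Appendix \ref{app:noise}. \end{proof}

The whole network thus uses the power of one transmitter, and the average error has the order of that on one link. In particular, fading leaves no error floor.

\section{Latency Analysis}

\subsection{Converse for a Fixed Operator}\label{sec:converse}

A linear protocol has about $nT^2/2$ coefficients, so most $n\times n$ matrices need $\Omega(\sqrt n)$ slots. This count says nothing about a given filter. A filter has few parameters, and structure can help greatly: on the complete graph, averaging takes two slots. We need a bound that applies to each operator separately.

\begin{definition}[Off-diagonal rank and density]
For a square matrix $\M$, let $r(\M)$ be the minimum of $\rank(\M-\D)$ over diagonal matrices $\D$. For $0<p\le1$, the graph $\G$ is \emph{$p$-dense} if any two disjoint node sets $I,J$ of size at least $\sqrt{n/p}$ are joined by $e(I,J)\ge p|I||J|$ edges.
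\end{definition}

The diagonal is discounted because nodes apply it without communication. The complete graph is $1$-dense.

\begin{theorem}\label{thm:lower}
Let $\G$ be $p$-dense. Let $\Phi:\R^n\to\R^n$ be locally Lipschitz, with Jacobian satisfying $r(D\Phi(\x))\ge r$ on a set of positive measure. If the noiseless output of a $T$-slot protocol equals $\Phi$ with positive probability, then
\begin{equation}\label{eq:lower}
T+1\ \ge\ \frac{r}{10}\sqrt{\frac pn}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\begin{corollary}
On the complete graph, every matrix $\M$ satisfies
\[
\frac{r(\M)}{10\sqrt n}-1\ \le\ T^*(\M)\ \le\ (2+o(1))\sqrt n .
\]
\end{corollary}

Theorem \ref{thm:lower} shows that, whenever $r(\M)$ is proportional to $n$, further hops, feedback, full duplex and nonlinear processing improve on Section \ref{sec:relay} by at most a constant factor. Sparsity of $\M$ does not help either. The adjacency matrix of a path has $r\ge n-1$, so it needs $\Theta(\sqrt n)$ slots when all nodes hear each other.

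The difficulty in the proof is that a node may store interference and cancel it much later, using weights that depend on the intervening channels. We therefore run time backwards and maintain a subspace containing everything the nodes still have to receive. If one slot enlarges this subspace by much more than $\sqrt{n/p}$ dimensions, then a large block of that slot's channel matrix must be a function of a short description. We measure descriptions by transcendence degree. They are paid for by the values that nodes have stored, and there are at most $n(T+1)$ of those.

Three ingredients have precedents. The rank of the outstanding demand is modeled on min-rank in index coding \cite{baryossef}. Algebraic dimension counting is the basis of feasibility bounds for interference alignment \cite{razaviyayn}. Our subspace is pruned by the slope rule behind Harder--Narasimhan filtrations \cite{hn}. To our knowledge, the backward construction and its accounting across slots are new.

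\subsection{Filters and GNNs on Dense Random Graphs}\label{sec:law}

We now let the communication graph also define the filters, as in \cite{gao}.

\begin{theorem}\label{thm:law}
Fix $q\in(0,1/2]$, and let the edges of $\G$ be independent with probabilities in $[q,1-q]$. There are $c,C>0$, depending only on $q$, such that the following hold simultaneously with probability $1-o(1)$.
\begin{enumerate}[(i)]
\item Every polynomial $f$ with $1\le\deg f\le cn/\log n$ satisfies
\[
c\sqrt n\le T^*(f(\A))\le C\sqrt n .
\]
\item Every GNN $\Phi$ of the form \eqref{eq:gnn} with locally Lipschitz $\sigma$ has $T^*(\Phi)\le CLF\sqrt n$. If $\sigma$ is continuously differentiable, $\sigma(0)=0$, and $D\Phi(\mathbf 0)=f(\A)$ for some $f$ as in (i), then $T^*(\Phi)\ge c\sqrt n$.
\item Every single-hop protocol that implements $\A$ needs at least $cn$ slots.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:law}. \end{proof}

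Theorem \ref{thm:law} permits the filter coefficients to depend on the graph, as they do after training. For $\sigma=\tanh$ and filters of order at most $K$, the Jacobian $D\Phi(\mathbf 0)$ is always a polynomial in $\A$ of degree at most $LK$. For a GNN of fixed size, part (ii) therefore asks only that this polynomial be nonconstant.

\section{Geometric Networks}\label{sec:geo}

In applications such as robot swarms, nodes are adjacent when they are within a communication radius. Distant regions can then share slots, and the degree takes the place of $n$. Call $\G$ \emph{$(\nu,\beta)$-geometric} if its nodes lie in a square tiled by cells of side $1/6$, each cell holds between $\nu\ge3$ and $\beta\nu$ nodes, and edges join the pairs at distance at most one. For fixed $\beta$ we have $d=\Theta(\nu)$. By Chernoff's bound, uniformly random nodes satisfy this with $\beta=3$, with high probability, once the mean cell occupancy is a large multiple of $\log n$.

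\begin{theorem}\label{thm:geo}
\begin{enumerate}[(i)]
\item On a $(\nu,\beta)$-geometric graph, every matrix $\Sg$ supported on the edges and the diagonal has $T^*(\Sg)=O(\beta\sqrt\nu)$.
\item On any graph, for Lebesgue-almost all symmetric edge weights, every protocol implementing the weighted adjacency matrix $\Sg$ has $(T+1)(T+2)\ge d$.
\item On any graph with $d\ge1$, fix the channels and give the edges independent uniform $\pm1$ weights. With probability at least $1-2^{-|\Ed|/4}$, the noiseless end-to-end matrix $\hat\Sg$ of every linear protocol with
\[
(T+1)(T+2)\le \frac{d}{4\log_2(8ed)}
\]
satisfies $\|\hat\Sg-\Sg\|_F^2\ge\|\Sg\|_F^2/20$.
\end{enumerate}
Parts (ii) and (iii) hold even if all channels are known in advance.
\end{theorem}
\begin{proof} See Appendix \ref{app:geo}. \end{proof}

Parts (i) and (ii) give latency $\Theta(\sqrt d)$ for almost every weighted shift, against $\Omega(d)$ without relaying. Part (iii) gives, for white inputs, an error floor that no transmit power removes. These two lower bounds are counting arguments. Unlike Theorem \ref{thm:lower}, they do not apply to a prescribed matrix.

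\section{Conclusion}\label{sec:conclusion}

With single antennas and causal global CSI, exact graph filtering on a dense random graph takes $\Theta(\sqrt n)$ slots. Two hops attain this order, and no protocol with locally Lipschitz processing improves it.

The scope of this statement has limits. We have not charged for acquiring CSI. Theorem \ref{thm:lower} concerns exact implementation under fading that changes in every slot. It does not cover approximate or digitally coded schemes, static channels, or several symbols sent within one fading block. The optimal dependence on depth and width is open, as is a matching converse for the unweighted adjacency matrix of a geometric graph.

\appendices

\section{Proof of Proposition \ref{prop:single}}\label{app:single}

We first fix notation that is also used in Appendix \ref{app:lower}. For a field $\LL\subset\R$ and a finite tuple $\Theta$ of reals, $\td(\Theta\mid\LL)$ is the transcendence degree of $\LL(\Theta)$ over $\LL$. It is at most the length of $\Theta$, it cannot increase when $\LL$ grows, and
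\begin{equation}\label{eq:chain}
\td(\Theta,\Theta'\mid\LL)=\td(\Theta\mid\LL)+\td(\Theta'\mid\LL(\Theta)).
\end{equation}
Let $N$ be the number of free coefficients in one slot.

Apply Lemma \ref{lem:linear}. For a single-hop protocol it gives scalars $b_{jt},c_{it}$ such that
\[
S_{ij}=\sum_{t=1}^T c_{it}h_{ij}^tb_{jt}\qquad(i\ne j).
\]
It also shows that the $TN$ free coefficients are algebraically independent over $\mathbb Q(\Sg)$. Orient each edge arbitrarily. Since $S_{ij}\neq0$, its equation expresses one of $h_{ij}^1,\dots,h_{ij}^T$ rationally in terms of the others, $S_{ij}$, and the $2nT$ scalars. Different edges involve different free coefficients. Hence $TN\le 2nT+TN-|\Ed|$, that is, $T\ge d/4$. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix groups $I$ and $J$. Since $s^2+2s\le\nu$, each pair $(i,j)\in I\times J$ has at least $s^2$ common neighbors outside $I\cup J$. Greedily choose distinct common neighbors $k(i,j)$, one for each pair.

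The corresponding columns of the system \eqref{eq:weights} form a square matrix. Its determinant is a polynomial in free coefficients of two different slots. Set $h'_{i,k(i,j)}=h_{k(i,j),j}=1$ for all pairs, and set all other coefficients to zero. The matrix becomes the identity, so the polynomial is nonzero. By Assumption \ref{as:fading}, it is almost surely nonzero at the actual channels, and \eqref{eq:weights} is solvable for every right-hand side.

With several features, use one collection slot per group and input feature, and one delivery slot per group and output feature. Solve \eqref{eq:weights} for each pair consisting of a collection slot and a delivery slot. \hfill$\square$

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

Below, $C$ denotes constants that depend only on the fading density. Take $s=\lfloor c\sqrt n\rfloor$ with $c$ small. For groups $I,J$ and $k\notin I\cup J$, put
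\[
\mathbf g_k=(h'_{ik})_{i\in I},\quad \mathbf h_k=(h_{kj})_{j\in J},\quad \boldsymbol\zeta_k=\mathbf g_k\otimes\mathbf h_k .
\]
The $\boldsymbol\zeta_k$ are i.i.d.\ and are the columns of \eqref{eq:weights}. If $\delta^2>0$ is the fading variance, then $\E[\boldsymbol\zeta_k\boldsymbol\zeta_k^\top]\succeq\delta^4\mathbf I$.

Separating the mean shows that every linear form in $\mathbf g_k$, or in $\mathbf h_k$, has $L^4$ norm at most $C$ times its $L^2$ norm. The same holds for a bilinear form $\mathbf g_k^\top\mathbf V\mathbf h_k$. Indeed, its fourth moment given $\mathbf g_k$ is at most $C$ times the square of its second moment given $\mathbf g_k$. That second moment is a sum of squares of linear forms in $\mathbf g_k$, to which we apply Minkowski's inequality.

There are at least $n/2$ columns, of dimension at most $c^2n$. Lemma \ref{lem:cited}(a) gives $\sum_k\boldsymbol\zeta_k\boldsymbol\zeta_k^\top\succeq(n\delta^4/4)\mathbf I$ with probability $1-e^{-\Omega(n)}$. Bernstein's inequality gives $\|\mathbf g_k\|_2^2,\|\mathbf h_k\|_2^2\le Cs$ with probability $1-e^{-\Omega(s)}$. By a union bound, these events hold for all $I,J,k$ with probability $1-o(1)$. The minimum-norm solutions of \eqref{eq:weights} then satisfy
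\begin{equation}\label{eq:wnorm}
\sum_J\sum_k(w_k^{IJ})^2\le\frac Cn\sum_J\|\M[I,J]\|_F^2\le\frac{C|I|}{n}.
\end{equation}

In collection, let the sources send $\sqrt{P/s}\,x_j$, which uses total power at most $P$. After rescaling, a stored value carries noise of variance $s\varepsilon^2/P\le s$ and has second moment at most $Cs$. The values stored at one node are uncorrelated.

In delivery, multiply all transmissions by $\gamma$ and divide by $\gamma$ at the receivers. By \eqref{eq:wnorm}, the total power is at most $C\gamma^2s^2/n\le C\gamma^2$, so we may take $\gamma^2=P/C$. The squared error, summed over $I$, has expectation
\[
\frac{s\varepsilon^2}{P}\sum_{J,k}\|\mathbf g_k\|_2^2(w_k^{IJ})^2+\frac{|I|\varepsilon^2}{\gamma^2}
\le C|I|\frac{\varepsilon^2}{P},
\]
again by \eqref{eq:wnorm} and $s^2\le n$. Summing over $I$ finishes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

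Put $\tau=T+1$ and $m=\lceil\sqrt{n/p}\,\rceil$. If $pm<3\tau$, then $\tau>\sqrt{np}/3$, and \eqref{eq:lower} follows from $r\le n$. Assume from now on that
\begin{equation}\label{eq:pm}
pm\ge3\tau .
\end{equation}

Lemma \ref{lem:linear} provides a matrix $\M$ with $r(\M)\ge r$, transmitted row vectors $\bb_j^t$ forming matrices $\B_t$, received row vectors $\y_i^t$, spaces $K_i^t=\spn\{\y_i^0,\dots,\y_i^t\}$, and fields $\F_t$. Note that $\dim K_i^t\le\tau$.

Inside $\td$, a subspace of $\R^n$ stands for the entries of its reduced row echelon form. It is \emph{defined over} $\LL$ if these entries lie in $\LL$, or equivalently if it is spanned by vectors over $\LL$. This property is preserved by sums and intersections. A vector in a $k$-dimensional subspace defined over $\LL$ has $\td\le k$ over $\LL$.

\smallskip
\noindent\textbf{Residuals.} Choose scalars with $[\M]_i=\sum_{t=0}^Tc_{it}\y_i^t$, and define $\M_t$ by
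\[
[\M_t]_i=[\M]_i-\sum_{t'=0}^{t}c_{it'}\y_i^{t'} .
\]
Then $\M_T=\mathbf 0$. Also $\rank\M_0\ge r$, because $\M-\M_0$ is diagonal. Let $\mathbf c$ be the tuple of all $c_{it}$, and put $\K_t=\F_t(\mathbf c)$. Both $\M_t$ and $K_i^t$ are defined over $\K_t$.

The tuple $\mathbf c$ may depend on all the channels, but it is short. Put $\eta_t=\td(\mathbf c\mid\F_{t-1})-\td(\mathbf c\mid\F_t)\ge0$. Expand $\td(\Hh_t,\mathbf c\mid\F_{t-1})$ in both orders by \eqref{eq:chain}, and use $\td(\Hh_t\mid\F_{t-1})=N$ and $\F_{t-1}(\Hh_t)\subseteq\F_t$. This gives
\begin{equation}\label{eq:eta}
\td(\Hh_t\mid\K_{t-1})\ge N-\eta_t,\qquad\sum_{t=1}^T\eta_t\le n\tau .
\end{equation}

\smallskip
\noindent\textbf{Backward construction.} For a subspace $Q$, put
\[
\kappa_t(Q)=\sum_i\dim(K_i^t\cap Q).
\]
Call $Q$ \emph{$t$-saturated} if it contains $\row\M_t$ and
\begin{equation}\label{eq:sat}
\kappa_t(Q)-\kappa_t(Q')\ge\tau(\dim Q-\dim Q')
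\end{equation}
whenever $\row\M_t\subseteq Q'\subseteq Q$. Such a $Q$ is spanned by $\row\M_t$ and the spaces $K_i^t\cap Q$, as is seen by taking their span for $Q'$.

We construct $t$-saturated spaces $Q_t$ for $t=T,\dots,0$, starting from $Q_T=\{\mathbf 0\}$. Given $Q=Q_t$ with $t\ge1$, put
\[
U_i=K_i^{t-1}\cap Q,\qquad Q^-=\row\M_{t-1}+\sum_iU_i .
\]
Slot $t$ is \emph{quiet} if $\dim Q^-<\dim Q+2m$, and \emph{loud} otherwise. Set
\[
\hat Q=\begin{cases}Q^-&\text{in a quiet slot},\\ Q+\row\B_t&\text{in a loud slot}.\end{cases}
\]
In both cases $\hat Q\supseteq Q^-$. Let $Q_{t-1}$ minimize $\tau\dim Q'-\kappa_{t-1}(Q')$ over $\row\M_{t-1}\subseteq Q'\subseteq\hat Q$. Minimality shows that $Q_{t-1}$ is $(t-1)$-saturated. Define
\begin{align*}
\Delta_t&=\dim\hat Q-\dim Q_t, & f_t&=\dim\hat Q-\dim Q_{t-1},\\
g_t&=\kappa_{t-1}(\hat Q)-\kappa_{t-1}(Q_t), & \omega_t&=\td(Q_t\mid\K_t).
\end{align*}
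Comparing $Q_{t-1}$ with $\hat Q$ gives $\kappa_{t-1}(\hat Q)-\kappa_{t-1}(Q_{t-1})\le\tau f_t$. Each node receives one vector per slot, so $\kappa_t(Q_t)\le\kappa_{t-1}(Q_t)+n$. Therefore
\begin{equation}\label{eq:g}
g_t\le\kappa_{t-1}(Q_{t-1})-\kappa_t(Q_t)+n+\tau f_t .
\end{equation}

We will prove that every slot satisfies
\begin{align}
pm(\Delta_t-2m)\le{}&\omega_{t-1}-\omega_t+\tau f_t+2g_t\nonumber\\
&+n+2m\tau+\eta_t .\label{eq:key}
\end{align}
Fix $t$, write $\K=\K_{t-1}$, and drop the superscript $t$ from $\y_i^t$, $\bb_j^t$ and $h_{ij}^t$. Call a vector \emph{old} if it lies in some $K_i^{t-1}$.

\smallskip
\noindent\textbf{Step 1: Describing $\hat Q$.} For each $i$, either $K_i^t\cap Q=U_i$, or
\[
K_i^t\cap Q=U_i\oplus\R(\y_i+\vv_i)\quad\text{for some }\vv_i\in K_i^{t-1}.
\]
Call $[\M_t]_i$, and $\y_i+\vv_i$ when it exists, the \emph{fresh} vectors of node $i$. By saturation, $Q$ is spanned by the $U_i$ and the fresh vectors.

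The space $\hat Q$ is spanned by $\row\M_{t-1}$ and old vectors. In a quiet slot this is its definition. In a loud slot, the old vectors $\bb_j$ lie in $\hat Q$, and so do all the $\y_i$. Modulo these, the fresh vectors equal $[\M_{t-1}]_i$ and $\vv_i$, which proves the claim. Thus $\hat Q$ is spanned by $Q_{t-1}$ and $f_t$ old vectors, and
\begin{equation}\label{eq:hat}
\td(\hat Q\mid\K)\le\omega_{t-1}+\tau f_t .
\end{equation}

\smallskip
\noindent\textbf{Step 2: A cheap spanning list for $Q$.} The space $W_i=K_i^{t-1}\cap\hat Q$ is defined over $\K(\hat Q)$ and contains $U_i$. Put $\pi_i=\dim W_i-\dim U_i$, so that $\sum_i\pi_i=g_t$.

We form \emph{blocks} of two kinds: each space $U_i$, with price $\pi_i$, and each line $\R(\y_i+\vv_i)$, with price $\tau$. The sum of price times dimension over all blocks is at most $\tau(g_t+n)$.

Start a list with the rows of $\M_t$. Extend it greedily to span $Q$, taking vectors from the blocks in order of increasing price, and only when they enlarge the span. For a line we take the vector $\y_i+\vv_i$ itself.

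For an integer $k\ge1$, let $Q^{(k)}$ be spanned by $\row\M_t$ and the blocks of price less than $k$. Exactly $\dim Q-\dim Q^{(k)}$ added vectors have price at least $k$. Moreover, $\kappa_t(Q)-\kappa_t(Q^{(k)})$ is at most the total dimension of the blocks of price at least $k$. Apply \eqref{eq:sat} to $Q^{(k)}$ and sum over $k$. The added vectors then have total price at most $g_t+n$.

Prices bound transcendence degrees. A listed vector $\y_i+\vv_i$ is recorded through $\vv_i$, which has $\td\le\tau$ over $\K$. By Lemma \ref{lem:round}, a listed vector of $U_i$ can be replaced by an arbitrarily close vector of $U_i$ with $\td\le\pi_i$ over $\K(\hat Q)$. Small changes inside $Q$ preserve the property of spanning $Q$, so we make these replacements.

Let $\Theta_0$ consist of $\hat Q$, the listed vectors of the $U_i$, and the recorded $\vv_i$. By \eqref{eq:hat},
\begin{equation}\label{eq:theta0}
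\td(\Theta_0\mid\K)\le\omega_{t-1}+\tau f_t+g_t+n .
\end{equation}

\smallskip
\noindent\textbf{Step 3: Quiet slots.} The list shows that $Q$ is defined over $\K_t(\Theta_0)$. Hence $\omega_t\le\td(\Theta_0\mid\K)$. By \eqref{eq:theta0}, the right side of \eqref{eq:key} is nonnegative. In a quiet slot its left side is negative, so \eqref{eq:key} holds.

\smallskip
\noindent\textbf{Step 4: Loud slots have redundant receivers.} Let $R=\{i:c_{it}\ne0\}$ and
\[
Z=\sum_iU_i+\spn\{[\M_t]_i:i\notin R\}\subseteq Q .
\]
Since $[\M_t]_i=[\M_{t-1}]_i$ for $i\notin R$, we have $\dim Q^-\le\dim Z+|R|$. Loudness gives
\[
\dim Q-\dim Z\le|R|-2m .
\]
Complete $Z$ to $Q$ with $\dim Q-\dim Z$ fresh vectors. They belong to at most $|R|-2m$ nodes, so we can choose $I\subseteq R$ with $|I|=m$ that avoids those nodes. Then $Q$ is spanned by the $U_i$ and the fresh vectors of nodes outside $I$.

Delete from the list the fresh vectors of nodes in $I$, of which there are at most $2m$. Restore the span by adding at most $2m$ vectors, each either in some $U_i$ or a fresh vector of a node outside $I$. Recording them as in Step 2 costs at most $2m\tau$.

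Next we record the transmissions. In a loud slot $\bb_j\in W_j$. By Lemma \ref{lem:round}, choose $\tilde\bb_j\in\bb_j+U_j$ arbitrarily close to $\bb_j$, with $\td\le\pi_j$ over $\K(\hat Q)$. Put $\tilde\y_i=\sum_jh_{ij}\tilde\bb_j$, so that $\tilde\y_i-\y_i\in Q$. Replace the fresh vectors by
\begin{equation}\label{eq:fresh}
[\M_{t-1}]_i-c_{it}\tilde\y_i\qquad\text{and}\qquad\tilde\y_i+\vv_i .
\end{equation}
These vectors lie in $Q$ for every node, including the nodes of $I$. If the $\tilde\bb_j$ are close enough, the modified list still spans $Q$.

Let $\Theta$ consist of $\Theta_0$, the additional records, and all the $\tilde\bb_j$. Then
\begin{equation}\label{eq:theta}
\td(\Theta\mid\K)\le\omega_{t-1}+\tau f_t+2g_t+n+2m\tau .
\end{equation}
The space $Q$ is defined over $\K(\Theta,\Hh_t)$, and $\K(\Hh_t)\subseteq\K_t$. Hence $\td(\Theta\mid\K(\Hh_t))\ge\omega_t$. With \eqref{eq:chain} and \eqref{eq:eta}, this gives
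\begin{equation}\label{eq:below}
\td(\Hh_t,\Theta\mid\K)\ge N-\eta_t+\omega_t .
\end{equation}

\smallskip
\noindent\textbf{Step 5: Recovering a block of the channel.} Put
\[
Q^\circ=Q+\spn\{\tilde\bb_i:i\in I\}.
\]
This space is spanned by the modified list and the $\tilde\bb_i$ with $i\in I$. The list has no fresh vector of a node in $I$. In its other fresh vectors, the terms $h_{i'j}\tilde\bb_j$ with $j\in I$ can be dropped without changing the span $Q^\circ$. Thus $Q^\circ$ is defined over the field generated by $\K(\Theta)$ and the $h_{i'j}$ with $i',j\notin I$.

The $\tilde\bb_j$ span $\hat Q$ modulo $Q$. Choose $J$ such that $(\tilde\bb_j)_{j\in J}$ is a basis of $\hat Q/Q^\circ$. Then $J\cap I=\emptyset$ and $|J|\ge\Delta_t-m\ge m$, where we used $\hat Q\supseteq Q^-$ and loudness.

For $i\in I$, the first vector in \eqref{eq:fresh} lies in $Q^\circ$, and $c_{it}\ne0$. Therefore
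\[
\sum_{j\in J}h_{ij}\tilde\bb_j\equiv c_{it}^{-1}[\M_{t-1}]_i-\sum_{j\notin J}h_{ij}\tilde\bb_j\pmod{Q^\circ}.
\]
This linear system determines $(h_{ij})_{j\in J}$ uniquely. Neither its right side nor $Q^\circ$ involves a coefficient of an edge between $I$ and $J$, in either direction. So $e(I,J)$ free coefficients lie in the field generated by $\K(\Theta)$ and the remaining free coefficients. It follows that
\begin{equation}\label{eq:above}
\td(\Hh_t,\Theta\mid\K)\le\td(\Theta\mid\K)+N-e(I,J).
\end{equation}
By density, $e(I,J)\ge pm(\Delta_t-m)$. Combining this with \eqref{eq:theta}, \eqref{eq:below} and \eqref{eq:above} proves \eqref{eq:key} for loud slots.

\smallskip
\noindent\textbf{Step 6: Summation.} Put $\bar f=\sum_tf_t$. Since $Q_T=\{\mathbf 0\}$, we have
\[
\sum_t\Delta_t=\dim Q_0+\bar f\ge r+\bar f .
\]
The space $Q_0$ is spanned by $\row\M_0$ and coordinate vectors, so $\omega_0=0$. Also $\omega_T=0$. Summing \eqref{eq:g} and using $\kappa_0(Q_0)\le n$ gives $\sum_tg_t\le n\tau+\tau\bar f$.

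Now sum \eqref{eq:key} over $t$ and use \eqref{eq:eta}:
\[
pm\,(r+\bar f-2mT)\le3\tau\bar f+4n\tau+2m\tau T .
\]
By \eqref{eq:pm}, the terms in $\bar f$ can be discarded, and $2\tau/p\le m$. Since $\sqrt{n/p}\le m\le2\sqrt{n/p}$, we obtain
\[
r\le3mT+\frac{4n\tau}{pm}\le10\,\tau\sqrt{n/p},
\]
which is \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

By Chernoff's bound, with probability $1-o(1)$ every two nodes have at least $q^2n/2$ common neighbors. Theorem \ref{thm:upper}, applied once per layer, then gives the upper bounds. Proposition \ref{prop:single} gives (iii).

For disjoint $I,J$, the probability that $e(I,J)<q|I||J|/2$ is at most $e^{-q|I||J|/8}$. There are at most $n^{|I|+|J|}$ pairs of sets of given sizes. A union bound over sizes at least $\sqrt{2n/q}$ shows that $\G$ is $(q/2)$-dense with probability $1-o(1)$. It remains to bound off-diagonal ranks. We use two more properties that hold with probability $1-o(1)$.

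\smallskip
\noindent\textbf{Eigenvalue multiplicities are $O(\log n)$.} Suppose $\A-\lambda\mathbf I$ has nullity $k$. By symmetry of $\A$, there is a set $Y$ of size $k$ such that the principal submatrix of $\A-\lambda\mathbf I$ on $Y^c$ is invertible and its Schur complement vanishes.

Fix $Y$ and $i\in Y$, and condition on all pairs of nodes not contained in $Y$. Then $\lambda$ is an eigenvalue of the known principal submatrix of $\A$ on $Y^c\cup\{i\}$, which leaves at most $n$ values. Each value determines all $\binom k2$ remaining entries. The probability of a multiplicity $k$ is thus at most $n^{k+1}(1-q)^{k(k-1)/2}$. Its sum over $k\ge C\log n$ is $o(1)$.

\smallskip
\noindent\textbf{Zero patterns force high rank.} Let $a=\lceil n/3\rceil$ and $\rho=\lfloor\theta a\rfloor$, with $\theta=\theta(q)$ small. We claim that, for all disjoint $I,J$ of size $a$, every real matrix with the zero pattern of $\A[I,J]$ has rank greater than $\rho$.

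This is a standard pattern count. The entries of an $a\times a$ matrix of rank at most $\rho$ are quadratics in $2a\rho$ variables. By Lemma \ref{lem:cited}(b), such matrices have at most $(8ea/\rho)^{2a\rho}=e^{O(\theta\log(1/\theta))a^2}$ zero patterns. Each pattern has probability at most $(1-q)^{a^2}$, and there are at most $4^n$ choices of $I,J$. The claim follows for small $\theta$.

\smallskip
\noindent\textbf{Filters.} Write $f(\A)=\D+\mathbf Z$, with $\D$ diagonal and $\rank\mathbf Z=r=r(f(\A))$. Since $f(\A)$ commutes with $\A$, the matrix $\D\A-\A\D$ has rank at most $2r$. Its entries are $(D_{ii}-D_{jj})A_{ij}$.

Suppose no value occurs more than $2n/3$ times on the diagonal of $\D$. Then the nodes split into two sets of size at least $n/3$ with no common value. Indeed, take one value class of size at least $n/3$ if there is one, and otherwise merge classes until that size is reached. The zero-pattern property gives $2r>\rho$.

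Otherwise some value $\mu$ occurs more than $2n/3$ times, and $\rank(f(\A)-\mu\mathbf I)\le r+n/3$. The polynomial $f-\mu$ has at most $\deg f$ roots. So this matrix has nullity $O(\deg f\cdot\log n)$, which is at most $n/3$ when $c$ is small. Hence $r\ge n/3$.

In both cases $r=\Omega(n)$, and Theorem \ref{thm:lower} gives (i).

\smallskip
\noindent\textbf{GNNs.} Let $\M=D\Phi(\mathbf 0)$. Let $\M[I,J]$ be a largest invertible submatrix with $I\cap J=\emptyset$, say of size $k$, and let $Y$ be the set of remaining nodes. By maximality,
\[
\M[Y,Y]-\M[Y,J]\,\M[I,J]^{-1}\M[I,Y]
\]
is diagonal. After it is subtracted from $\M[Y,Y]$, the rows $I\cup Y$ and columns $J\cup Y$ have rank $k$. The other $k$ rows and $k$ columns add at most $2k$, so $r(\M)\le3k$.

By continuity, $D\Phi(\x)[I,J]$ is invertible near $\x=\mathbf 0$. There we have $r(D\Phi(\x))\ge k=\Omega(n)$, and Theorem \ref{thm:lower} gives (ii). \hfill$\square$

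\section{Proof of Theorem \ref{thm:geo}}\label{app:geo}

(i) Nodes apply the diagonal locally. Let $s=\lfloor\sqrt{\nu+1}\rfloor-1$, and split each cell into at most $\lceil\beta\nu/s\rceil$ groups of size at most $s$. Color the cells by their two indices modulo $14$. Distinct cells of one color are more than $2$ apart, so no node is within distance one of both. In each phase of Section \ref{sec:relay}, let a slot serve one group from every cell of one color. This takes at most $392\lceil\beta\nu/s\rceil$ slots in total.

Suppose groups $I,J$ are joined by an edge, and consider the cell containing its midpoint. Every point of that cell is within $1/2+2\sqrt2/6<1$ of every node of $I\cup J$. The cell contains at least $\nu-2s\ge s^2$ nodes outside $I\cup J$. Use only these nodes as relays for $(I,J)$. As in Appendix \ref{app:upper}, the system \eqref{eq:weights} is almost surely solvable. By the coloring, these relays hear only $J$ in its collection slot. In the delivery slot of $I$, they reach no other group being served.

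(ii) Fix the channels. A linear protocol has $V=n(T+1)(T+2)/2$ coefficients, and its end-to-end entries are polynomials in them of degree at most $T+1$. If $(T+1)(T+2)<d$, then $V<|\Ed|$, so the attainable edge weights form a null set. The same holds for general protocols, because the gradient argument in Lemma \ref{lem:linear} turns one that computes $\Sg$ into a linear one for the same channels. The attainable pairs of weights and channels form a semialgebraic set, and Fubini's theorem gives the claim.

(iii) Select one entry of $\hat\Sg$ for each edge. The hypothesis gives $V\le|\Ed|$. By Lemma \ref{lem:cited}(b), the selected entries have at most
\[
\big(8e(T+1)|\Ed|/V\big)^V\le(8ed)^V\le2^{|\Ed|/4}
\]
sign vectors. If $\|\hat\Sg-\Sg\|_F^2<\|\Sg\|_F^2/20=|\Ed|/10$, then the sign vector disagrees with the weights in fewer than $|\Ed|/10$ places. Each sign vector is this close to at most $2^{|\Ed|/2}$ of the $2^{|\Ed|}$ weightings. The exceptional fraction is therefore at most $2^{-|\Ed|/4}$. \hfill$\square$

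\section{Lemmas and Proofs}

\begin{lemma}[Linearization]\label{lem:linear}
Suppose the noiseless output of a $T$-slot protocol equals a locally Lipschitz map $\Phi$ with positive probability. Let $X\subseteq\R^n$ have positive measure. Then there are a point $\x\in X$ with Jacobian $\M=D\Phi(\x)$, a channel realization, and matrices $\B_t$ with rows $\bb_j^t$, with the following properties. Let $\y_i^0$ be the $i$th coordinate row vector, and put
\[
\y_i^t=\sum_jh_{ij}^t\bb_j^t,\qquad K_i^t=\spn\{\y_i^0,\dots,\y_i^t\}.
\]
\begin{enumerate}[(a)]
\item We have $\bb_j^t\in K_j^{t-1}$ and $[\M]_i\in K_i^T$. For a single-hop protocol, $\bb_j^t\in K_j^0$.
\item Let $\F_t$ be the field generated by the entries of $\M,\Hh_1,\B_1,\dots,\Hh_t,\B_t$. The free coefficients of $\Hh_t$ are algebraically independent over $\F_{t-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed channels, all noiseless signals are locally Lipschitz functions of $\x$. By the theorems of Rademacher and Fubini, we can fix $\x\in X$ at which $\Phi$ is differentiable and all signals are almost surely differentiable. Put $\bb_j^t=\nabla u_j^t(\x)$. Then $\y_i^t=\nabla y_i^t(\x)$.

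Let $\boldsymbol\xi$ be orthogonal to $K_j^{t-1}$. Moving $\x$ by $\epsilon\boldsymbol\xi$ changes the signal arguments of $\varphi_j^t$ by $o(\epsilon)$. By the Lipschitz property, it changes $u_j^t$ by $o(\epsilon)$. Hence $\bb_j^t$ is orthogonal to $\boldsymbol\xi$, and so $\bb_j^t\in K_j^{t-1}$. The same argument applies to the outputs and to the single-hop case. This proves (a) whenever the protocol succeeds.

The point $\x$ is deterministic, and $\B_t$ is a function of $\Hh_1,\dots,\Hh_t$. Given the first $t-1$ channels, $\F_{t-1}$ is thus a fixed countable field. There are countably many nonzero polynomials over it, and each vanishes at $\Hh_t$ with probability zero by Assumption \ref{as:fading}. So (b) holds almost surely. Choose a realization for which the protocol also succeeds.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $W\subseteq\R^n$ be a subspace defined over $\LL$, and let $U\subseteq W$ be any real subspace of codimension $\pi$ in $W$. For each $\vv\in W$, the vectors with $\td\le\pi$ over $\LL$ are dense in $\vv+U$.
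\end{lemma}
\begin{proof}
Use coordinates in a basis of $W$ over $\LL$. Some $\dim U$ of these coordinates parametrize $\vv+U$. The points at which they are rational are dense, and only $\pi$ other coordinates remain.
\end{proof}

\begin{lemma}[Published results]\label{lem:cited}
\begin{enumerate}[(a)]
\item (Oliveira \cite{oliveira}.) Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$ be i.i.d.\ in $\R^a$ with second moment matrix $\boldsymbol\Sigma$. Suppose $\E(\vv^\top\boldsymbol\zeta_1)^4\le\Lambda(\vv^\top\boldsymbol\Sigma\vv)^2$ for all $\vv$. There is an absolute constant $C_0$ such that, if $k\ge C_0\Lambda(a+\log(2/\alpha))$ with $0<\alpha<1$, then $\sum_l\boldsymbol\zeta_l\boldsymbol\zeta_l^\top\succeq(k/2)\boldsymbol\Sigma$ with probability at least $1-\alpha$.
\item (Warren \cite{warren}, Pollack and Roy \cite{pollack}.) If $k\ge V$, then $k$ real polynomials of degree at most $D$ in $V$ variables attain at most $(8eDk/V)^V$ sign vectors in $\{-,0,+\}^k$.
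\end{enumerate}
\end{lemma}

\end{document}
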